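\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathbb K}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\fm}{\mathfrak m}
\newcommand{\Ups}{\Upsilon}
\newcommand{\trans}{^{\top}}
\DeclareMathOperator{\cum}{cum}

\title{Gaussian Corrections in Nonlinear System Identification:\\ Exact Identifiability at Every Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lifted simulation-error methods add a correction to each step of a state-space model, and guarantee exact recovery of the physical parameter only when the true correction is zero. We show that, for polynomial models, Gaussian corrections cause no loss of identifiability, whatever their size. The law of a partially observed record determines the noise-free simulation, even when the covariance of the process and measurement noise is entirely unknown. It also determines the linearized output covariance and, near the noise-free record, the minimal-correction cost. Identifiability of the deterministic model therefore implies that of the stochastic one, and finitely many moments of repeated records recover the parameter at a polynomial rate, generically the parametric one. For invertible or triangular dynamics, under an excitation condition, the conclusion extends to initial states of arbitrary unknown law, and hence to a single stationary record. The proofs are arithmetic: modulo a prime $p$, the $p$-th powers of the outputs behave like outputs under vanishing noise. The result fails for analytic models and for non-Gaussian corrections.
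\end{abstract}

\section{Introduction}

A parameter can be estimated only if the measurements determine it. For deterministic models this is the question of \emph{structural identifiability}~\cite{BA}, which elimination methods decide when the model is polynomial~\cite{LG,HOPY}. Physical systems are disturbed, however, and a disturbance that enters the state passes through the nonlinearity before it is measured. It then shifts the mean of the output, and a fit of the noise-free simulation is biased~\cite{HLW}.

Donati and Lagoa~\cite{DL} represent such disturbances by a free correction at each step. They show that the correction can absorb any change of the parameter, and they select the fit that needs the smallest correction. The selection is exact when the true correction vanishes. Otherwise their error bound is proportional to its size. This leaves open whether the error belongs to the estimator or to the problem, that is, whether a large random correction erases information about the physics.

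Statistical theory does not settle the matter. Maximum likelihood is consistent up to parameters that produce the same output law~\cite{DMOH}, and recent simulation-based estimators assume that the parameter-to-law map is injective~\cite{WS}. Injectivity is well understood for linear systems~\cite{GW,LP}, and additive measurement noise can be removed under weak conditions~\cite{GLL}. With nonlinear dynamics, hidden states and process noise together, the moment equations do not close. Existing analyses use moment closures~\cite{B20} or the linear noise approximation~\cite{KCRS}, or obtain exact results for near-linear models, such as those that are linear in the unmeasured variable~\cite{B25}.

This paper gives an exact answer for all discrete-time polynomial models. Let
\[
 z_k=f(z_{k-1},\theta)+d_k,\qquad y_k=g(z_k)+\nu_k,
\]
where the noises are jointly Gaussian with zero mean and arbitrary unknown covariance, and the initial state is unknown, either fixed or Gaussian. We prove that the law of $y_1,\dots,y_N$ determines the record that the system would have produced without noise. It also determines, near that record, the minimal-correction cost of~\cite{DL}. These objects usually arise as small-noise limits~\cite{FW}. They turn out to be exact invariants of the law at any single noise level.

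A second theorem allows the initial state to have an arbitrary law, as is needed when the data are windows of one long record. For invertible or triangular dynamics, under excitation and observability conditions, two stochastic models of the same output process have the same noise-free behavior. For linear systems this is the classical uniqueness of the pair $(A,C)$ of a minimal stochastic realization~\cite{LP}. We know of no earlier result of either kind for general polynomial nonlinearities in the hidden state.

The method is reduction modulo primes. Taking $p$-th powers inside a moment functional is an idea from work on the image and Gaussian moments conjectures~\cite{EWZ,DEZ}. We extend it to a congruence for cumulants of every order. The second theorem uses the observation of Tsuchimoto~\cite{Ts} and of Belov-Kanel and Kontsevich~\cite{BK} that automorphisms of the Weyl algebra become classical canonical maps modulo $p$. It also uses a generic-input argument in the manner of Sontag~\cite{So}.

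\paragraph{Outline.}
Section~\ref{sec:corr} recalls the lifted loss and poses two questions, and Section~\ref{sec:form} sets up the stochastic model. Sections~\ref{sec:law} and~\ref{sec:init} answer the questions. Section~\ref{sec:sharp} shows that the two main hypotheses cannot be dropped, and Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

\paragraph{Notation.}
$\partial P$ is the Jacobian of $P$, and $\cum$ is the joint cumulant. The letter $p$ always denotes an odd prime. For a ring $\Lambda$, the relation $a\equiv b\pmod{p^r}$ means $a-b\in p^r\Lambda$. A prime mark distinguishes the objects of a second model.

\section{Corrections and identifiability}\label{sec:corr}

Consider $x_{k+1}=f(x_k,\theta)$, $y_k=g(x_k)$, with $x_k\in\R^{n_x}$ and $y_k\in\R^{n_y}$. Write $\chi=(\theta,x_0)$, and let $\Ups(\chi)=(\Ups_1(\chi),\dots,\Ups_N(\chi))$ be the simulated output. The penalized loss of~\cite{DL} is
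\begin{equation}\label{eq:loss}
 L_\gamma=\sum_{k=1}^N\Big(\|z_k-f(z_{k-1},\theta)-d_k\|^2+\|y_k-g(z_k)\|^2+\gamma\|d_k\|^2\Big),\qquad z_0=x_0 .
\end{equation}
Their selector minimizes $\|d\|^2$ over the points at which the first two terms vanish.

Random corrections bias this estimate, however long the record. Take
\begin{equation}\label{eq:toy}
 f(x,\theta)=(\theta+x_2^2,\ 0),\qquad g(x)=x_1,
\end{equation}
where subscripts denote components, and disturb the second state by independent $\varepsilon_k\sim\mathcal N(0,\sigma^2)$. Then $y_k=\theta^\star+\varepsilon_{k-1}^2$, and the simulation-error estimate tends to $\theta^\star+\sigma^2$. Apart from its first term, the cost of the selector is $\sum_k\psi(y_k-\theta)$, where $\psi(t)=\min_u\{(t-u^2)^2+u^2\}$ is convex and has positive slope for $t>0$. Its minimizer also stays bounded away from $\theta^\star$.

In this example $\theta^\star$ can still be read from the law of the output, as the left end of its support. No such feature is visible when the noise passes through many nonlinear steps and is then blurred by the sensor. Two questions arise.
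\begin{itemize}
\item[(Q1)] If the deterministic model is identifiable, does the law of the record determine the parameter under random corrections of unknown size?
\item[(Q2)] Does this remain true when the law of the initial state is also unknown, as it is along one long record?
\end{itemize}

\section{Problem formulation}\label{sec:form}

\begin{assumption}[Polynomial model]\label{ass:poly}
The maps $f$ and $g$ are polynomial in all their arguments.
\end{assumption}

The record is generated by
\begin{equation}\label{eq:model}
 z_0=x_0+d_0,\qquad z_k=f(z_{k-1},\theta)+d_k,\qquad y_k=g(z_k)+\nu_k,\qquad k=1,\dots,N,
\end{equation}
where $\xi=(d_0,\dots,d_N,\nu_1,\dots,\nu_N)\sim\mathcal N(0,\Sigma)$. The matrix $\Sigma$ is any positive semidefinite matrix, so the noises may be colored, time-varying, mutually correlated or degenerate. Unrolling~\eqref{eq:model} gives
\[
 y=P_\chi(\xi),\qquad P_\chi(0)=\Ups(\chi),
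\]
with $P_\chi$ polynomial.

\begin{definition}[Small-noise objects]
The \emph{linearized covariance} and the \emph{minimal-correction cost} of $(\chi,\Sigma)$ are
\[
 S=\partial P_\chi(0)\,\Sigma\,\partial P_\chi(0)\trans,\qquad
 V(y)=\inf\{\|v\|^2:\ P_\chi(\Sigma^{1/2}v)=y\}.
\]
\end{definition}

The cost $V$ contains~\eqref{eq:loss} as a special case. Let $d_0=0$, and let the other noises be independent, with covariance $(1+1/\gamma)I$ for $d_k$ and $I$ for $\nu_k$. Then $V(y)=\min_{z,d}L_\gamma$, because $\min_d\{\|u-d\|^2+\gamma\|d\|^2\}=\frac{\gamma}{1+\gamma}\|u\|^2$.

\section{The law determines the noise-free model}\label{sec:law}

\subsection{A congruence for cumulants}

We first recall the diagram formula. Given monomials $M_1,\dots,M_r$ in $\xi$, attach to $M_i$ one \emph{leg} for each of its factors. A \emph{pairing} is a perfect matching of all the legs. Its weight is the product of the entries $\Sigma_{ab}$ over the matched pairs $\{\xi_a,\xi_b\}$. A pairing defines a multigraph on the vertices $1,\dots,r$, possibly with loops. The cumulant $\cum(M_1,\dots,M_r)$ is the total weight of the pairings whose multigraph is connected~\cite{PT}.

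\begin{definition}[Tree sum]
The \emph{tree sum} $\tau(M_1,\dots,M_r)$ is the total weight of the connected pairings with exactly $r-1$ edges. It is extended to polynomials by multilinearity.
\end{definition}

In particular,
\begin{equation}\label{eq:low}
 \tau(F)=F(0),\qquad \tau(F,G)=\nabla F(0)\trans\Sigma\,\nabla G(0).
\end{equation}
The tree sum is the leading term of the cumulant as the noise tends to zero. The next lemma isolates it without changing the noise. As sums over pairings, $\cum$ and $\tau$ make sense for any symmetric matrix $\Sigma$ over any commutative ring.

\begin{lemma}[Frobenius congruence]\label{lem:frob}
Let $\Lambda$ be a commutative ring containing the entries of $\Sigma$, and let $F_1,\dots,F_r\in\Lambda[\xi]$. For every odd prime $p$,
\begin{equation}\label{eq:frob}
 \cum(F_1^p,\dots,F_r^p)\equiv(-p)^{r-1}\,\tau(F_1,\dots,F_r)^p\pmod{p^r}.
\end{equation}
\end{lemma}

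\begin{proof}
For $F=\sum_\alpha c_\alpha\xi^\alpha$, write $F^p=\widetilde F+pW$, where $\widetilde F=\sum_\alpha c_\alpha^p\xi^{p\alpha}$ and $W\in\Lambda[\xi]$. Expand the cumulant into monomials. The legs of a monomial $M^p$ split into \emph{blocks} of $p$ legs carrying the same variable, one block for each leg of $M$. Rotating a block cyclically permutes the connected pairings and preserves their weights.

\emph{Terms containing some $W$.} A term with $j\ge1$ entries from the polynomials $W$ carries the factor $p^j$, and its other $r-j$ vertices are $p$-th powers. Let $(\mathbb Z/p)^{r-j}$ act by rotating all blocks of each such vertex by a common amount. Suppose that a group element fixes a connected pairing. If it fixes a leg, it fixes the partner of that leg, and hence every leg at the partner's vertex. It fixes the legs of the $j$ vertices on which it does not act, so by connectedness it is the identity. The action is therefore free, and the term is divisible by $p^jp^{r-j}=p^r$.

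\emph{The remaining terms.} Consider $\cum(M_1^p,\dots,M_r^p)$, with $b$ blocks in all, and let $(\mathbb Z/p)^b$ rotate the blocks independently. Fix a connected pairing. Join two blocks when it matches a leg of one to a leg of the other, and call the $c$ connected components \emph{clusters}. A cluster of $t$ blocks joins at most $t$ vertices, so connectedness gives
\[
 b-c\ge r-1 .
\]
Call a cluster \emph{tight} if it consists of two blocks matched bijectively to each other.

The stabilizer of the pairing is a product over the clusters. An element of it that fixes one block of a cluster fixes the whole cluster, so each factor has order $1$ or $p$. Suppose that a factor has order $p$. Its generator then acts transitively on each block of the cluster. Since $p$ is odd, some leg of a given block is matched into another block. Applying powers of the generator shows that these two blocks are matched bijectively, so the cluster is tight.

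The orbit thus has size $p^{b-c'}$, where $c'$ is at most the number of tight clusters. This is divisible by $p^r$ unless all clusters are tight and $b-c=r-1$. These exceptional pairings are exactly those obtained from a tree pairing of $M_1,\dots,M_r$ by replacing each of its $r-1$ edges with one of the $p!$ bijections between the corresponding blocks. The replacement raises the weight to the power $p$. Hence
\[
 \cum(M_1^p,\dots,M_r^p)\equiv(p!)^{r-1}\sum_{\text{tree pairings}}(\text{weight})^p\pmod{p^r}.
\]
Wilson's theorem gives $(p!)^{r-1}\equiv(-p)^{r-1}\pmod{p^r}$. Summing over the monomials of $\widetilde F_1,\dots,\widetilde F_r$, and using the additivity of $p$-th powers modulo $p$, gives~\eqref{eq:frob}.
\end{proof}

For instance, take~\eqref{eq:toy} with $\theta^\star=2$ and $\sigma=1$. The mean output is $3$, but $\E y_k^3=53\equiv2\pmod3$ and $\E y_k^5=2947\equiv2\pmod5$.

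To use such congruences with arbitrary real coefficients, we need a standard consequence of the general Nullstellensatz~\cite[Thm.~4.19]{Ei}.

\begin{lemma}[Reduction to finite fields]\label{lem:ring}
Let $\Lambda$ be a finitely generated subring of $\R$ containing $1/2$. For every maximal ideal $\fm$, the field $\Lambda/\fm$ is finite, of odd characteristic. The intersection of the maximal ideals is zero.
\end{lemma}

\subsection{Exact identifiability and its consequences}

\begin{theorem}[Invariants of the law]\label{thm:main}
Under Assumption~\ref{ass:poly}, suppose that $(\chi,\Sigma)$ and $(\chi',\Sigma')$ produce records with the same moments. Then:
\begin{enumerate}
\item[(i)] $\Ups(\chi)=\Ups(\chi')$;
\item[(ii)] $S=S'$;
\item[(iii)] if $S$ is nonsingular, $V=V'$ on a neighborhood of $\Ups(\chi)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Lambda\subset\R$ be generated by $1/2$, the entries of $\Sigma,\Sigma'$, and the coefficients of $P_\chi,P_{\chi'}$. Choose $r$ scalar components of the record, with repetitions allowed, and let $\tau,\tau'\in\Lambda$ be their tree sums in the two models.

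Let $\fm$ be a maximal ideal, with residue characteristic $p$. The $p$-th powers of the chosen components have the same joint cumulant in both models. Lemma~\ref{lem:frob} gives $p^{r-1}(\tau^p-\tau'^p)\in p^r\Lambda$. We may cancel $p^{r-1}$, since $\Lambda\subset\R$, and so $(\tau-\tau')^p\in p\Lambda\subseteq\fm$. Thus $\tau-\tau'$ lies in every maximal ideal, and $\tau=\tau'$ by Lemma~\ref{lem:ring}.

By~\eqref{eq:low}, the cases $r=1$ and $r=2$ are (i) and (ii). Appendix~\ref{app:cost} shows that the tree sums determine $V$ near $\Ups(\chi)$, which gives (iii).
\end{proof}

\begin{corollary}[Transfer of identifiability]\label{cor:transfer}
If $\Ups(\chi^\star)$ determines $\theta^\star$, or all of $\chi^\star$, within a given parameter set, then so does the law of the record. This holds for every true covariance, and against competitors with every covariance.
\end{corollary}

This answers (Q1). The hypothesis is the uniqueness condition under which~\cite{DL} obtains exact recovery with zero correction. No rank, stability or genericity condition is added. By (ii), unknown noise parameters are also identifiable whenever they are identifiable in the linear noise approximation, however inaccurate that approximation is at the actual noise level.

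\begin{remark}[Scope]
The proof uses only that each record is a polynomial function of a centered Gaussian vector. It therefore covers known inputs, multiplicative noise, parameters with Gaussian variation between experiments, and explicit Runge--Kutta discretizations of polynomial vector fields. The two models need not have the same structure or state dimension.
\end{remark}

\subsection{Recovery from repeated records}

Let $\Omega\subset\R^q$ be compact and semialgebraic, and let $\omega\mapsto(\chi(\omega),\Sigma(\omega))$ be polynomial, with $\Sigma(\omega)\succeq0$ on $\Omega$. Let $m(\omega)$ collect the moments of the record up to degree $D$. Given $M$ independent records generated at $\omega^\star\in\Omega$, with empirical moments $\hat m$, set
\begin{equation}\label{eq:est}
 \hat\omega\in\arg\min_{\omega\in\Omega}\|m(\omega)-\hat m\|,\qquad \hat\chi=\chi(\hat\omega),
\end{equation}
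with any measurable choice of minimizer.

\begin{theorem}[Consistent recovery]\label{thm:rate}
Under Assumption~\ref{ass:poly}, there is a degree $D$, depending only on the model family and on $N$, with the following properties.
\begin{enumerate}
\item[(i)] If $\chi^\star$ is the only point of $\chi(\Omega)$ with output $\Ups(\chi^\star)$, there are $C$ and $a\in(0,1/2]$ such that $\E\|\hat\chi-\chi^\star\|\le CM^{-a}$ for all $M$.
\item[(ii)] If $\Ups$ is injective on $\chi(\Omega)$, one can take $a=1/2$ for Lebesgue-almost every $\omega^\star$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

The error thus tends to zero while the size of the corrections stays fixed. If the first $N_0$ noise-free outputs already determine $\chi^\star$, the estimator can be applied to those samples, and its constants then do not depend on the horizon.

\section{Unknown initial law and a single record}\label{sec:init}

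Theorem~\ref{thm:main} does not apply to an initial state of arbitrary law, whose moments need not lie in a finitely generated ring. We eliminate the initial state first and reduce modulo $p$ afterwards. Consider
\begin{equation}\label{eq:white}
 z_k=f(z_{k-1},\theta)+d_k\quad(k\ge1),\qquad y_k=g(z_k)+\nu_k\quad(k\ge0),
\end{equation}
with independent noises $d_k\sim\mathcal N(0,Q)$ and $\nu_k\sim\mathcal N(0,R)$, where $Q,R\succeq0$ are unknown. Let $\zeta$ be a family of observed random variables, such as the outputs before time $0$. The noises in~\eqref{eq:white} are independent of $(z_0,\zeta)$.

\begin{assumption}[Invertible or triangular dynamics]\label{ass:struct}
One of the following holds for all admissible $\theta$.
\begin{enumerate}
\item[(a)] The map $f(\cdot,\theta)$ has a polynomial inverse.
\item[(b)] One has $n_x\ge2$, $g(x)=x_1$, and $f_i=a_ix_{i+1}+\varphi_i(x_1,\dots,x_i)$ for $i<n_x$. Here $a_1,\dots,a_{n_x-2}$ are nonzero constants and $a_{n_x-1}$ is a nonzero polynomial in $x_1$. The $a_i$ and $\varphi_i$ may depend on $\theta$.
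\end{enumerate}
\end{assumption}

Case (a) allows any polynomial output map. It includes the H\'enon map and the Duffing benchmark of~\cite{DL}, for $h\delta\ne1$. Case (b) includes polynomial autoregressions and the Lorenz benchmark of~\cite{DL}, for which $a_1=h\sigma$ and $a_2=-hx_1$.

\begin{assumption}[Excitation and observability at the truth]\label{ass:pe}
In the true system, $z_0$ and $\zeta$ have finite moments of all orders, and:
\begin{enumerate}
\item[(i)] the only polynomial $F$ with $\E[F(z_0)q(\zeta)]=0$ for all polynomials $q$ is $F=0$;
\item[(ii)] for some $\ell$, the map $x\mapsto(\Ups_k(\theta^\star,x))_{k=1}^{\ell}$ has rank $n_x$ at some point.
\end{enumerate}
\end{assumption}

For a stationary linear Gaussian system with $\zeta$ the past output, (i) holds when the covariance between the state and the past has full row rank. Indeed, the conditional mean of $z_0$ given a long enough finite past is then a nondegenerate Gaussian vector, and the conditional mean of $F(z_0)$ is a nonzero polynomial in it, which can serve as $q$. Conditions (i) and (ii) thus generalize minimality of a stochastic realization.

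\begin{theorem}[Uniqueness of the noise-free behavior]\label{thm:real}
Let Assumptions~\ref{ass:poly}--\ref{ass:pe} hold. Suppose that a system~\eqref{eq:white} with parameter $\theta'$, any covariances, and an initial state of any law produces the same joint moments of $(\zeta,y_0,y_1,\dots)$ as the true system. Then, for almost every $x\in\R^{n_x}$, there is $x'\in\C^{n_x}$ such that
\begin{equation}\label{eq:equiv}
 \Ups_k(\theta',x')=\Ups_k(\theta^\star,x)\qquad\text{for all }k\ge1 .
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:real}.
\end{proof}

Call $\theta^\star$ \emph{structurally identifiable} if no other admissible $\theta'$ has the property in Theorem~\ref{thm:real}. This is a condition on the deterministic model alone, with complex states allowed as in algebraic identifiability tests~\cite{HOPY}. Under it, the theorem gives $\theta'=\theta^\star$, which answers (Q2) for these two classes. For a stationary ergodic system, almost every infinite record determines all moments, and hence $\theta^\star$.

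A polynomial system under Gaussian corrections need not have a stationary regime. One class that does is that of the \emph{stable cascades}, with state $x=(x^1,\dots,x^s)$ and
\begin{equation}\label{eq:cascade}
 f^i(x,\theta)=A_i(\theta)x^i+\varphi_i(x^1,\dots,x^{i-1},\theta),
\end{equation}
where the eigenvalues of each $A_i$ have modulus in $(0,1)$. It contains noise-driven polynomial Wiener and Wiener--Hammerstein models, and it satisfies Assumption~\ref{ass:struct}(a).

\begin{corollary}[Recovery from one record]\label{cor:one}
Let $(\theta,Q,R)$ depend polynomially on $\omega$ in a compact semialgebraic set $\Omega$, on which the model is a polynomial stable cascade. Let the record be stationary. Suppose that $\theta^\star$ is structurally identifiable and that Assumption~\ref{ass:pe} holds with $\zeta=(y_{-1},y_{-2},\dots)$. Then there is a finite list of output moments for which~\eqref{eq:est}, applied to time averages over one record of length $N$, satisfies
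\[
 \E\|\hat\theta-\theta^\star\|\le CN^{-a},
\]
with $C$ and $a>0$ independent of $N$.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:one}.
\end{proof}

\begin{remark}[Excitation is generic]
The stationary moments of a cascade are rational in $\omega$. For $F$ of bounded degree, Assumption~\ref{ass:pe}(i) says that some minor of a matrix of moments is nonzero. If the condition holds at one parameter value, for instance at a minimal linear member of the family, it therefore holds at almost every value. Theorem~\ref{thm:real} then excludes all competitors, including nongeneric ones.
\end{remark}

\section{Both hypotheses are needed}\label{sec:sharp}

\begin{proposition}[Failure of the transfer]\label{prop:sharp}
The conclusion of Corollary~\ref{cor:transfer} can fail in each of the following cases.
\begin{enumerate}
\item[(i)] The model is polynomial, and the corrections are independent and identically distributed with zero mean and unknown law.
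\item[(ii)] The model is real-analytic, and the corrections are Gaussian with known covariance.
\end{enumerate}
\end{proposition}

\begin{proof}
In both examples $\Ups_k=\theta$ for $k\ge2$, so the deterministic model identifies $\theta$. We take $x_0=0$ and $\nu=0$.

(i) In~\eqref{eq:toy}, the parameter $\theta$ with $d_k=(0,\varepsilon_k)$ and the parameter $\theta+\sigma^2$ with $d_k=(\varepsilon_k^2-\sigma^2,0)$ give records with the same law.

(ii) Let $\Phi_t$ be the flow of $\dot a=1-b^2$, $\dot b=ab$. The function $b\,e^{-(a^2+b^2)/2}$ is conserved, and its nonzero level sets are bounded. On the line $b=0$ the motion is $\dot a=1$. The flow is therefore complete and analytic, and $\Phi_t(0)=(t,0)$. It preserves the standard Gaussian measure, because the divergence of the field and its inner product with $(a,b)$ both equal $a$.

Let $f(x,\theta)=(\Phi_\theta(x_2,x_3)_1,0,0)$ and $g(x)=x_1$, and add independent standard Gaussian corrections to the last two states. For every $\theta$, the outputs are independent $\mathcal N(0,1)$ variables.
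\end{proof}

In the second example the noise erases the parameter completely. No argument that uses only smoothness or analyticity can therefore prove Theorem~\ref{thm:main}.

\section{Conclusions}\label{sec:concl}

For polynomial models, Gaussian corrections of any size preserve identifiability. The law of the record determines the noise-free simulation and the local minimal-correction cost (Theorem~\ref{thm:main}). The bias of correction-penalized estimates under such noise is thus a property of the estimator, and moment matching removes it (Theorem~\ref{thm:rate}). For invertible or triangular dynamics, identifiability persists under an unknown initial law (Theorem~\ref{thm:real}), and stable cascades can be recovered from one record (Corollary~\ref{cor:one}).

The results have limits. We give no bounds on the number of moments or on the exponent $a$, and~\eqref{eq:est} is a nonconvex problem, although of fixed size. We have not proved Theorem~\ref{thm:real} without Assumption~\ref{ass:struct}. We also do not know whether the law at one noise level determines the law at every other, which would extend Theorem~\ref{thm:main}(iii) beyond a neighborhood.

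\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}(iii)}\label{app:cost}

We use the classical tree expansion of an implicit function; compare~\cite{BCW}. Write $P=P_\chi$ and $H=\eta\trans P$. For a polynomial $F$, define the formal series
\[
 \mathcal T(F)=\sum_{r\ge0}\frac1{r!}\,\tau(F,\underbrace{H,\dots,H}_{r})\in\R[[\eta]].
\]
In a tree pairing, each leg of the first vertex carries its own subtree, and these subtrees partition the other vertices. Hence $\mathcal T(F)=F(\xi(\eta))$, where $\xi_a(\eta)=\mathcal T(\xi_a)$. Removing the single edge at $\xi_a$ gives $\mathcal T(\xi_a)=\sum_b\Sigma_{ab}\mathcal T(\partial_bH)$. Thus $\xi(\eta)$ is the unique formal solution of
\begin{equation}\label{eq:fixed}
 \xi=\Sigma\,\partial P(\xi)\trans\eta .
\end{equation}
By the implicit function theorem, it converges near $\eta=0$ to the unique small solution. The analytic germ $Y(\eta)=P(\xi(\eta))=\mathcal T(P)$ is therefore determined by the tree sums of the components of $P$. Since $Y(0)=\Ups(\chi)$ and $\partial Y(0)=S$, it is locally invertible.

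The map $v\mapsto P(\Sigma^{1/2}v)$ is a submersion at $0$. For $y$ near $\Ups(\chi)$, the infimum defining $V(y)$ is therefore attained, and every minimizer has norm $O(\|y-\Ups(\chi)\|)$. A minimizer satisfies the Lagrange condition $v=\Sigma^{1/2}\partial P(\Sigma^{1/2}v)\trans\eta$, with $\eta=O(\|v\|)$. Then $\Sigma^{1/2}v$ solves~\eqref{eq:fixed}, so $y=Y(\eta)$.

It follows that the minimizer is unique and analytic in $y$. Differentiating the constraint gives $\nabla V(y)=2\eta=2Y^{-1}(y)$. Together with $V(\Ups(\chi))=0$, this determines $V$ near $\Ups(\chi)$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

Each moment $m_\alpha(\omega)$ is a polynomial in $\omega$. By Hilbert's basis theorem, finitely many of the differences $m_\alpha(\omega)-m_\alpha(\omega')$ generate the ideal of all of them. Choose $D$ to include these. By Theorem~\ref{thm:main}, for $\omega,\omega'\in\Omega$,
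\begin{equation}\label{eq:finite}
 m(\omega)=m(\omega')\ \Longrightarrow\ \Ups(\chi(\omega))=\Ups(\chi(\omega')).
\end{equation}
Moreover, $\|m(\hat\omega)-m(\omega^\star)\|\le2\|\hat m-m(\omega^\star)\|$, and the right-hand side has mean square $O(1/M)$.

(i) By~\eqref{eq:finite}, the function $\|\chi(\omega)-\chi^\star\|$ vanishes wherever $\|m(\omega)-m(\omega^\star)\|$ does. Both are continuous and semialgebraic on the compact set $\Omega$. The \L ojasiewicz inequality~\cite[Cor.~2.6.7]{BCR} gives
\begin{equation}\label{eq:loj}
 \|\chi(\omega)-\chi^\star\|\le C\|m(\omega)-m(\omega^\star)\|^{2a}\qquad\text{on }\Omega,
\end{equation}
for some $a\in(0,1/2]$. Jensen's inequality gives the claim.

(ii) Now $\chi=\Psi\circ m$ for a bounded semialgebraic map $\Psi$ on $Z=m(\Omega)$. By stratification~\cite[Ch.~9]{BCR}, there is a semialgebraic set $Z_0\subset Z$ of smaller dimension, off which $Z$ is locally a $C^1$ manifold and $\Psi$ is $C^1$. If $m(\omega^\star)\notin Z_0$, then~\eqref{eq:loj} holds with $2a=1$, by smoothness near $m(\omega^\star)$ and by boundedness elsewhere. Some polynomial $h$ vanishes on $Z_0$ but not on all of $Z$. The exceptional $\omega^\star$ lie in the zero set of the nonzero polynomial $h\circ m$, which has measure zero. \qed

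\subsection{Proof of Theorem~\ref{thm:real}}\label{app:real}

Write $n=n_x$. Unprimed objects belong to the true system and primed ones to the competitor. For a polynomial $G$ in finitely many outputs, let
\[
 (\cE G)(x)=\E[G(y)\mid z_0=x],
\]
which is a polynomial in $x$. If $\cE'G=0$, then $\E[G(y)q(\zeta)]=0$ for all polynomials $q$ under the competitor, and hence under the truth. Assumption~\ref{ass:pe}(i) gives
\begin{equation}\label{eq:ker}
 \ker\cE'\subseteq\ker\cE .
\end{equation}
This is the only use of the initial laws.

Let $\K\supset\R$ be an algebraically closed field of infinite transcendence degree. It suffices to find $x,x'\in\K^n$ satisfying~\eqref{eq:equiv}, with the entries of $x$ algebraically independent over $\R$. The algebraic set defined by~\eqref{eq:equiv} then has a Zariski-dense projection to $x$. By Chevalley's theorem, that projection contains a nonempty Zariski-open set, and so almost every real $x$. We find the pair through the following lemma.

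\begin{lemma}\label{lem:generic}
Let $Z,Z'$ be real polynomial maps in $s$ variables, with $Z$ of generic rank $s$. Suppose that $G\circ Z'=0$ implies $G\circ Z=0$ for every real polynomial $G$. If $t\in\K^s$ has algebraically independent entries, then $Z'(t')=Z(t)$ has a solution $t'\in\K^s$, and every solution is algebraic over $\R(t)$.
\end{lemma}

\begin{proof}
There is a surjection of domains $\R[Z']\to\R[Z(t)]$. The first has transcendence degree at most $s$ and the second exactly $s$, so it is an isomorphism. The $s$ variables of $Z'$ are then algebraic over $\R(Z')$, and the isomorphism extends to them with values in $\K$. This gives $t'$. For any solution, $\R(t')$ has transcendence degree at most $s$ and contains $\R(Z(t))$, so it is algebraic over that field.
\end{proof}

\subsubsection*{Triangular dynamics}

Fix $N\ge\max\{n,\ell\}$, and include $\Ups_0(x)=x_1$ in $\Ups$. Put $v_k=g(z_k)$, and let $\cE_0$ be the conditional expectation on polynomials in $v_0,\dots,v_N$. Then $\cE=\cE_0\Gamma$, where $\Gamma=\exp(\frac R2\sum_k\partial_{v_k}^2)$.

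Suppose that $G\circ\Ups'=0$. Let $\Lambda$ be generated by $1/2$, the coefficients of $G$ and of both models, their covariances, and the inverses of $a_1',\dots,a_{n-2}'$. We use Lemma~\ref{lem:frob} with $r=1$, first over $\Lambda[x]$, and then over $\Lambda[v]$ with formal covariance $-R$. For either model and any polynomial $F$ over $\Lambda$, it gives
\begin{equation}\label{eq:one}
 \cE(F^p)\equiv\cE_0(F^p)\equiv(F\circ\Ups)^p,\qquad \Gamma^{-1}(F^p)\equiv F^p\pmod p .
\end{equation}

Write $c=a_{n-1}'$ and $u=(x_1,\dots,x_{n-1},c(x_1)x_n)$. In the competitor, induction on time shows that, for $j<n$, the output $v_j$ is a unit of $\Lambda$ times $u_{j+1}$, plus a polynomial in $u_1,\dots,u_j$ and the noise. Hence $\cE_0'(v_0^{\alpha_1}\cdots v_{n-1}^{\alpha_n})$ is a unit times $u^\alpha$, plus smaller terms in the lexicographic order with $u_n>\dots>u_1$. This order is a well-order, so $\cE_0'$ maps $\Lambda[v_0,\dots,v_{n-1}]$ onto $\Lambda[u]$.

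Let $\fm$ be a maximal ideal of $\Lambda$, with residue characteristic $p$. By~\eqref{eq:one}, $\cE_0'(G^p)=p\varphi$ for some $\varphi\in\Lambda[x]$. For large $e$, the polynomial $c(x_1)^{ep}\varphi$ lies in $\Lambda[u]$, so it equals $\cE_0'W$ for some $W\in\Lambda[v]$. Since $v_0=x_1$ is not random, the polynomial
\[
 \widetilde G=\Gamma'^{-1}\big((c(v_0)^eG)^p-pW\big)
\]
lies in $\ker\cE'$. By~\eqref{eq:ker} and~\eqref{eq:one},
\[
 0=\cE\widetilde G\equiv\big(c(x_1)^e\,G\circ\Ups\big)^p\pmod p .
\]
So $c(x_1)\,G\circ\Ups$ vanishes modulo every $\fm$, and Lemma~\ref{lem:ring} gives $G\circ\Ups=0$.

For $x$ with algebraically independent entries, Lemma~\ref{lem:generic} now gives a solution $x'$ of~\eqref{eq:equiv} up to time $N$. The solution sets are nested, nonempty and Zariski-closed, so they stabilize, and one $x'$ works for all $N$.

\subsubsection*{Invertible dynamics}

\emph{Step 1: the generating function.} Fix $N\ge\ell$, and let
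\[
 \kappa(x,\eta)=\cE\exp\Big(\sum_{k=1}^N\eta_k\trans y_k\Big)\in\R[x][[\eta]].
\]
By the Markov property, $\kappa=U1$, where $U=U_1\cdots U_N$ and
\[
 U_k=f^*\circ\exp\big(\tfrac12\partial_x\trans Q\,\partial_x\big)\circ e^{S_k},\qquad
 S_k=\eta_k\trans g(x)+\tfrac12\eta_k\trans R\eta_k,\qquad f^*\varphi=\varphi\circ f .
\]
All three factors are invertible on $\R[x][[\eta]]$.

Let $\cA$ be the Weyl algebra generated by $x,\partial_x,\eta,\partial_\eta$, and let $\cA_\eta$ be the subalgebra generated by $\eta,\partial_\eta$. The map $\beta(a)=U^{-1}aU$ is an automorphism of $\cA$. It is composed of the following three types, where generators not shown are fixed:
\begin{equation}\label{eq:elem}
\begin{aligned}
 &x\mapsto f^{-1}(x),\qquad \partial_x\mapsto\partial f(f^{-1}(x))\trans\partial_x;\\
 &x\mapsto x-Q\partial_x;\\
 &\partial_x\mapsto\partial_x+\nabla_xS_k,\qquad \partial_\eta\mapsto\partial_\eta+\nabla_\eta S_k .
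\end{aligned}
\end{equation}
Replace $(\partial_x,\partial_\eta)$ in~\eqref{eq:elem} by commuting variables $(\lambda,y)$. The same sequence of substitutions then takes a polynomial $F(x,\lambda,\eta,y)$ to $F\circ b$, for a polynomial map $b$ that fixes $\eta$.

Let $Y(x,\eta)$ be the $y$-component of $b(x,0,\eta,0)$. It is the output of the backward recursion that starts at $(z_N,\lambda_N)=(x,0)$ and reads
\begin{equation}\label{eq:ham}
\begin{aligned}
 y_k&=g(z_k)+R\eta_k, & \mu_k&=\lambda_k+\partial g(z_k)\trans\eta_k,\\
 z_{k-1}&=f^{-1}(z_k-Q\mu_k),\qquad & \lambda_{k-1}&=\partial f(z_{k-1})\trans\mu_k .
\end{aligned}
\end{equation}
These are the stationarity equations of the minimal-correction problem, with $d_k=Q\mu_k$ and $\nu_k=R\eta_k$.

\emph{Step 2: reduction modulo $p$.} Let $\Lambda\subset\R$ be a finitely generated ring containing $1/2$ and the coefficients of $f,f^{-1},g,Q,R$ for both models. Then $\beta$, $\beta'$ and their inverses are defined over $\Lambda$. Reduce them to a field $\F=\Lambda/\fm$ of characteristic $p$.

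In $\cA(\F)$, the $p$-th powers of the generators are central. For a commutative polynomial $F$, let $[F]$ be obtained by raising its coefficients to the power $p$ and substituting $x^p,\partial_x^p,\eta^p,\partial_\eta^p$ for $x,\lambda,\eta,y$, componentwise. The map $F\mapsto[F]$ is a ring homomorphism. We claim that, for both models,
\begin{equation}\label{eq:center}
 \beta([F])=[F\circ b].
\end{equation}
It suffices to check this on the generators, for each map in~\eqref{eq:elem}. For a vector field $X=\sum_jc_j\partial_j$ and a polynomial $s$, the following identities hold in characteristic $p$:
\[
 (X+s)^p=X^p+s^p+X^{p-1}(s),\qquad X^p=X^{[p]}+\sum_jc_j^p\partial_j^p .
\]
Here $X^{[p]}$ is the vector field that acts on polynomials as the $p$-th iterate of $X$; see~\cite[Ch.~V]{Ja} and~\cite[Sec.~1.3]{BMR}.

In the first line of~\eqref{eq:elem}, the image of each $\partial_{x_i}$ is conjugate to $\partial_{x_i}$, so its $X^{[p]}$ vanishes. In the second line, $X$ is constant and $s$ is linear, so $X^{[p]}=0$ and $X^{p-1}(s)=0$, because $p\ge3$. In the third line, $X$ is a partial derivative and $s=X(S_k)$, so $X^{p-1}(s)=0$. This proves~\eqref{eq:center}.

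\emph{Step 3: transfer of relations.} We show that, for every real polynomial $G$,
\begin{equation}\label{eq:transfer}
 G(\eta,Y'(x,\eta))=0\ \text{ identically}\quad\Longrightarrow\quad G(\eta,Y(x,\eta))=0\ \text{ identically}.
\end{equation}
Let $\mathcal I$ be the left ideal of $\cA$ generated by the images under $\beta'^{-1}$ of all the components of $\partial_x$ and $\partial_\eta$. It annihilates $\kappa'=U'1$.

Take a finite monic Gr\"obner basis of $\mathcal I$, for a term order that eliminates $x$ and $\partial_x$. Buchberger's criterion and the elimination property hold in Weyl algebras over any field~\cite{KW}. Enlarge $\Lambda$ by the coefficients of $G$, of the basis, of the standard representations of its S-pairs, and of the expressions of the basis and the generators in terms of each other. These are finitely many numbers.

For every $\fm$, the reduced basis then satisfies Buchberger's criterion and generates the same left ideal $\mathcal I_\F$ as the reduced generators. Its leading monomials are unchanged. Hence $\mathcal I_\F\cap\cA_\eta(\F)$ is generated by the reductions of the basis elements that lie in $\cA_\eta$. In particular, each of its elements lifts to an element of $\mathcal I\cap\cA_\eta(\Lambda)$.

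By hypothesis, $G\circ b'$ vanishes at $\lambda=0$, $y=0$. So $[G\circ b']$ lies in the left ideal generated by the derivatives, and~\eqref{eq:center} gives $[G]\in\mathcal I_\F$. Lift $[G]$ to $a\in\mathcal I\cap\cA_\eta(\Lambda)$, so that $a\kappa'=0$.

Write $a\,e^{\eta\trans y}=\sum_\alpha G_\alpha(y)\eta^\alpha$. Then $\cE'G_\alpha=0$ for every $\alpha$, and~\eqref{eq:ker} gives $a\kappa=0$. Therefore $\beta(a)1=U^{-1}a\kappa=0$, which is an identity in $\Lambda[x,\eta]$. Reducing it and using~\eqref{eq:center} gives
\[
 0=[G\circ b]\,1=G(\eta,Y(x,\eta))^p\qquad\text{in }\F[x,\eta].
\]
This holds for every $\fm$, so Lemma~\ref{lem:ring} proves~\eqref{eq:transfer}.

\emph{Step 4: removing the multipliers.} Number the steps of~\eqref{eq:ham} backward, with $\eta^j=\eta_{N-j}$, so that they do not depend on $N$. Each step is a polynomial automorphism $T_{\eta^j}$ of the pair $s=(z,\lambda)$.

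Choose $x,\eta^0,\eta^1,\dots$ with algebraically independent entries in $\K$. For $N\ge\ell$, the map $(x,\eta)\mapsto(\eta,Y(x,\eta))$ has full generic rank, as one sees at $\eta=0$ from Assumption~\ref{ass:pe}(ii). By~\eqref{eq:transfer} and Lemma~\ref{lem:generic}, the equation $Y'(x',\eta)=Y(x,\eta)$ has a solution for each $N$. The solution sets are nested and Zariski-closed, so one $x'$ works for all $N$. By the lemma with $N=\ell$, this $x'$ is algebraic over $\K_0=\R(x,\eta^0,\dots,\eta^{\ell-1})$.

Let $\mathcal R\subseteq\K^{4n}$ be the set of pairs $(s,s')$ from which the two recursions give the same outputs for every multiplier sequence. It is Zariski-closed, and every $T_\eta\times T'_\eta$ maps it into itself. An automorphism that maps a closed set into itself maps it onto itself, because the descending chain of images stabilizes. So $\mathcal R$ is also invariant under the inverses.

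The pair reached after $\ell$ steps from $((x,0),(x',0))$ is algebraic over $\K_0$. Its outputs agree for the sequence $\eta^\ell,\eta^{\ell+1},\dots$, whose entries are algebraically independent over $\K_0$. They therefore agree for every sequence, and the pair lies in $\mathcal R$. Undoing the $\ell$ steps gives $((x,0),(x',0))\in\mathcal R$.

Finally, $T_0^{-1}(x,0)=(f(x),0)$. Thus $((f^k(x),0),(f'^k(x'),0))\in\mathcal R$ for all $k$. Comparing the outputs at zero multiplier gives~\eqref{eq:equiv}. \qed

\subsection{Proof of Corollary~\ref{cor:one}}\label{app:one}

Solving~\eqref{eq:cascade} block by block, by geometrically convergent series, gives a stationary solution with finite moments of all orders. Assign positive integer weights to the blocks so that each $\varphi_i$ has weighted degree less than the weight of $x^i$.

The operator $(K\varphi)(x)=\E\,\varphi(f(x,\theta)+d)$ preserves the finite-dimensional spaces of polynomials of bounded weighted degree. On the terms of highest weight it acts by composition with $\operatorname{diag}(A_1,\dots,A_s)$. Modulo constants, its spectral radius on each such space is therefore less than one.

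This has two consequences. First, the stationary moments solve nonsingular linear systems, so they are rational in $\omega$, with no poles on $\Omega$. Second, the autocovariances of any polynomial in a window of outputs decay geometrically, so its time average has variance $O(1/N)$.

Apply Hilbert's basis theorem to the numerators of the differences $m_\alpha(\omega)-m_\alpha(\omega')$, where $m_\alpha$ ranges over all joint moments of the output process. This gives a finite list $m$ whose equality implies that of all moments. By Theorem~\ref{thm:real} and structural identifiability, $m(\omega)=m(\omega^\star)$ implies $\theta(\omega)=\theta^\star$. The \L ojasiewicz argument of Appendix~\ref{app:rate} completes the proof. \qed

\end{document}
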